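\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbq}{\mathbf{q}}
\newcommand{\bbv}{\mathbf{v}}
\newcommand{\bbw}{\mathbf{w}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bby}{\mathbf{y}}
\newcommand{\bbz}{\mathbf{z}}
\newcommand{\demand}{\bbx^{\mathcal{D}}}
\newcommand{\demandnb}{x^{\mathcal{D}}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calG}{\mathcal{G}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof that Proportional Response Converges\\ in Gross Substitutes Markets with Normal Goods}
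\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Cole and Tao showed that proportional response converges to equilibrium in Fisher markets whose buyers have strictly concave, strictly increasing utilities with gross substitutes and normal goods. Both prices and allocations converge, and the time-averaged prices approach equilibrium at rate $\calO(1/T)$ in KL divergence. We give a short, self-contained proof of this result. We write down the buyer's budget constraint at the componentwise maximum of two price vectors, one of them rescaled, and integrate over the scale. This gives their key inequality with an explicit quadratic remainder. The remainder reduces the convergence of allocations, the most technical part of the original proof, to a revealed preference argument. For the same utilities, the proof also gives the convergence of allocations under lazy proportional response in exchange markets that have an equilibrium.
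\end{abstract}

\section{Introduction}

A competitive equilibrium balances supply and demand, but its definition does not say how traders with only local information could reach it. Proportional response (PR) is one answer. Buyers place bids, each good is divided in proportion to the bids on it, and each buyer revises her bids according to how useful her shares turned out to be. The convergence of PR was first studied by \citet{WZ07}. In Fisher markets it was later analyzed for linear and constant elasticity of substitution utilities \citep{Zhang11,BDX11,CCT18}.

\citet{CCT25} extended PR to non-homogeneous utilities. Under their rule, a buyer with utility $u$ who has received the bundle $\bbx$ splits her budget in proportion to the quantities $x_j\nabla_j u(\bbx)$. They proved convergence for strictly concave, strictly increasing utilities with gross substitutes (GS) and normal goods.

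Their proof has two demanding parts. The first is an inequality for a single buyer: if she demands $\bbx$ at prices $\bbp$ and $\bby$ at prices $\bbq$, with the same budget, then
\begin{equation}\label{eq:intro}
\sum_j p_jx_j\log\frac{q_j}{p_j}+\bbp^\top(\bby-\bbx)\;\ge\;0 .
\end{equation}
They obtain it by moving from $\bbq$ to $\bbp$ through a sequence of price adjustments of two kinds, each with its own analysis. The second part is the convergence of allocations. When an equilibrium bundle has zero entries, the prices supporting nearby bundles need not converge. They deal with this through a truncated version of \eqref{eq:intro}, three further lemmas on supporting prices, and separate cases for interior and boundary limit points.

\paragraph{Our contributions.}
We reprove the theorems of \citet{CCT25}, with the same assumptions and the same rate, and replace both parts by short arguments.
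\begin{enumerate}
\item For $\lambda>0$, consider the demand at prices $\max\{\lambda\bbp,\bbq\}$ with $\max\{\lambda,1\}$ times the budget. It contains at least $x_j$ of each good priced at $\lambda p_j$, and at least $y_j$ of every other good. So buying just these amounts leaves some money $g(\lambda)\ge0$ unspent. The left side of \eqref{eq:intro} is exactly $\int_0^\infty g(\lambda)\lambda^{-2}\,d\lambda$.
\item The function $g$ is piecewise affine, and its slopes give a quadratic lower bound on the integral (Lemma~\ref{lem:key}). Along the dynamics, this forces the prices supporting a buyer's bundle to converge on the goods she buys in equilibrium. Her equilibrium bundle is then affordable in the limit, and the convergence of allocations follows. The prices of the other goods never have to be controlled, and interior and boundary limit points are treated alike.
\end{enumerate}
The update rule, its reading in terms of supporting prices, inequality \eqref{eq:intro}, and its use with a KL potential are all due to \citet{CCT25}. What we add is the integral formula, the remainder, and the resulting proof that allocations converge. None of their lemmas is assumed.

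\paragraph{Further Related Work.}
KL potentials for PR appear in \citet{Zhang11} and \citet{BDX11}. The lazy dynamics for exchange markets, and the potential we use for them, come from \citet{BDR21}. \citet{TZ26} carry the result of \citet{CCT25} over to public goods by duality, and \citet{TXZ26} extend the dynamics to markets with convex production costs. Our comparisons are with the proof in \citet{CCT25}; we have not examined the proofs for the production model.

Comparing demands at the componentwise maximum of two price vectors is a classical device in the theory of gross substitutes; see \citet{PS83} and \citet{GSV25}. Splitting the goods at a threshold of the price change also has precedents, in \citet{SHA16} for indivisible goods and in Claims~15 and~16 of \citet{CCT25}, which are close relatives of our inequality \eqref{eq:g}. Integrating over thresholds is the usual layer-cake technique. Our last step is the standard argument for the first welfare theorem.

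\paragraph{Roadmap}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:fisher} contains the whole proof for Fisher markets, and Section~\ref{sec:exchange} treats exchange markets.

\paragraph{Notations}
Vectors are bold, and inequalities between them hold in every component. We write $\bbv\vee\bbw$ for the componentwise maximum and $\supp\bbv=\{j: v_j>0\}$. For $\bbv\ge0$ and $\bbw>0$, let $\KL(\bbv\|\bbw)=\sum_j v_j\log(v_j/w_j)$, with $0\log0=0$. This is convex in $\bbw$. When $\bbv$ and $\bbw$ have the same sum $E$, Pinsker's inequality states that $\KL(\bbv\|\bbw)\ge\|\bbv-\bbw\|_1^2/(2E)$.

\section{Setting of Fisher markets}\label{sec:setting}

There are $m$ divisible goods, one unit of each, and $n$ buyers. Buyer $i$ has a budget $e_i>0$ and a utility $u_i:\RR^m_{\ge0}\to\RR$.

\begin{assumption}\label{as:utility}
Each $u_i$ is strictly concave and strictly increasing.
\end{assumption}

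As is customary, we take utilities to be continuous, including on the boundary of the orthant. This ensures that demands exist. Beyond that, the proof uses continuity in one step only, and Remark~\ref{rem:continuity} shows that even there it can be avoided.

\paragraph{Buyer Demand}
For prices $\bbp>0$ and a budget $e>0$, let $\demand_i(\bbp,e)$ be the maximizer of $u_i$ over $\{\bbx\ge0:\bbp^\top\bbx\le e\}$. It is unique by strict concavity, and it costs exactly $e$ by strict monotonicity. Rescaling prices and budget together preserves the budget set, so $\demand_i(\lambda\bbp,\lambda e)=\demand_i(\bbp,e)$ for all $\lambda>0$.

\paragraph{Gross Substitutes and Normal Goods}
The second assumption concerns how demand responds to prices and budget.

\begin{assumption}\label{as:gs}
Every buyer's demand has the following two properties.
\begin{itemize}
\item \textbf{Gross substitutes:} if $\bbp\le\bbp'$ and $p_j=p'_j$, then $\demandnb_{ij}(\bbp,e)\le\demandnb_{ij}(\bbp',e)$.
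\item \textbf{Normal goods:} if $e\le e'$, then $\demand_i(\bbp,e)\le\demand_i(\bbp,e')$.
\end{itemize}
\end{assumption}

We use the two properties in the combined form
\begin{equation}\label{eq:mono}
\bbp\le\bbp',\quad e\le e',\quad p_j=p'_j\qquad\Longrightarrow\qquad \demandnb_{ij}(\bbp,e)\le\demandnb_{ij}(\bbp',e').
\end{equation}

\paragraph{Corresponding Price}
For a bundle $\bbx_i>0$, let $\nabla u_i(\bbx_i)$ denote the gradient, or any supergradient if $u_i$ is not differentiable there. It is strictly positive because $u_i$ is concave and strictly increasing. The \emph{corresponding price} of $\bbx_i$ is
\begin{equation}\label{eq:q}
\bbq_i(\bbx_i)=e_i\,\frac{\nabla u_i(\bbx_i)}{\bbx_i^\top\nabla u_i(\bbx_i)}\;>\;0 .
\end{equation}
At these prices $\bbx_i$ costs $e_i$, and every affordable $\bby$ satisfies $u_i(\bby)\le u_i(\bbx_i)+\nabla u_i(\bbx_i)^\top(\bby-\bbx_i)\le u_i(\bbx_i)$. Hence
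\begin{equation}\label{eq:support}
\bbx_i=\demand_i(\bbq_i(\bbx_i),e_i).
\end{equation}

\paragraph{Fisher market equilibrium}
With strictly increasing utilities, no good can be free or unsold in equilibrium, so the usual definition takes the following form.

\begin{definition}
A pair $(\bbx^*,\bbp^*)$ with $\bbp^*>0$ is an \emph{equilibrium} if $\bbx_i^*=\demand_i(\bbp^*,e_i)$ for every buyer $i$ and $\sum_i x^*_{ij}=1$ for every good $j$.
\end{definition}

An exchange economy with continuous, concave, strictly increasing utilities and strictly positive endowments has an equilibrium \citep{AD54}. Giving buyer $i$ the fraction $e_i/\sum_{i'}e_{i'}$ of every good, and rescaling prices, yields a Fisher equilibrium. We fix one and write $b^*_{ij}=p_j^*x^*_{ij}$. Then $\sum_i b^*_{ij}=p^*_j$, $\sum_j b^*_{ij}=e_i$, and $\sum_j p_j^*=\sum_i e_i$.

\section{Proportional Response Dynamics in Fisher markets}\label{sec:fisher}

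The dynamics start from any bids $b^0_{ij}>0$ with $\sum_j b^0_{ij}=e_i$. In round $t$, the prices, the allocation and the next bids are
\begin{equation}\label{eq:pr}
p_j^t=\sum_i b_{ij}^t,\qquad x_{ij}^t=\frac{b_{ij}^t}{p_j^t},\qquad
b_{ij}^{t+1}=e_i\,\frac{x^t_{ij}\nabla_j u_i(\bbx_i^t)}{\sum_{j'}x^t_{ij'}\nabla_{j'}u_i(\bbx_i^t)}=x_{ij}^t\,q_{ij}(\bbx_i^t).
\end{equation}
By induction all bids stay positive and $\sum_j b^t_{ij}=e_i$. Call an allocation $\bbx$ \emph{full} if $\bbx>0$ and $\sum_i x_{ij}=1$ for all $j$. Every $\bbx^t$ is full.

\subsection{Convergence Results}

The following are Theorems~9 and~10 of \citet{CCT25}.

\begin{theorem}\label{thm:price}
Under Assumptions~\ref{as:utility} and~\ref{as:gs}, from any positive initial bids, $\bbp^t\to\bbp^*$. Moreover, for every $T\ge1$,
\[
\KL\Big(\bbp^*\,\Big\|\,\frac1T\sum_{t=1}^{T}\bbp^t\Big)\le\frac{\KL(\bbb^*\|\bbb^0)}{T}.
\]
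\end{theorem}

\begin{theorem}\label{thm:alloc}
Under Assumptions~\ref{as:utility} and~\ref{as:gs}, from any positive initial bids, $\bbx^t\to\bbx^*$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:price}}

Both theorems rest on the next lemma, which is proved in Section~\ref{sec:key}. Theorem~\ref{thm:price} needs only that its left side is nonnegative.

\begin{lemma}\label{lem:key}
Let $\bbp,\bbq>0$, $\bbx=\demand_i(\bbp,e)$ and $\bby=\demand_i(\bbq,e)$. Then for every good $k$,
\[
\Delta:=\sum_j p_jx_j\log\frac{q_j}{p_j}+\bbp^\top\bby-e\;\ge\;\frac{p_kx_k}{2m}\left(\frac{p_k-q_k}{\max\{p_k,q_k\}}\right)^2 .
\]
\end{lemma}

For a full allocation $\bbx$, define
\[
\Gamma(\bbx)=\sum_{ij}b^*_{ij}\log\frac{q_{ij}(\bbx_i)}{p^*_j}.
\]
Let $\Delta_i$ be the quantity $\Delta$ for buyer $i$, with budget $e_i$ and prices $\bbp^*$ and $\bbq_i(\bbx_i)$. By \eqref{eq:support}, her two demands are $\bbx_i^*$ and $\bbx_i$. Since $\sum_i(\bbp^*)^\top\bbx_i=\sum_j p_j^*=\sum_i e_i$, we have
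\begin{equation}\label{eq:gamma}
\Gamma(\bbx)=\sum_i\Delta_i\;\ge\;0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
By \eqref{eq:pr}, $b^{t+1}_{ij}/b^t_{ij}=q_{ij}(\bbx_i^t)/p_j^t$. Therefore
\[
\KL(\bbb^*\|\bbb^t)-\KL(\bbb^*\|\bbb^{t+1})=\sum_{ij}b^*_{ij}\log\frac{q_{ij}(\bbx_i^t)}{p^t_j}=\Gamma(\bbx^t)+\KL(\bbp^*\|\bbp^t).
\]
The vectors $\bbb^*,\bbb^t,\bbp^*,\bbp^t$ all have sum $\sum_i e_i$, so these divergences are nonnegative. Summing over $t$ gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\Big(\Gamma(\bbx^t)+\KL(\bbp^*\|\bbp^t)\Big)\le\KL(\bbb^*\|\bbb^0)<\infty .
\end{equation}
By \eqref{eq:gamma}, the series $\sum_t\KL(\bbp^*\|\bbp^t)$ obeys the same bound. Its terms tend to zero, so $\bbp^t\to\bbp^*$. The bound for the average follows from the convexity of $\KL(\bbp^*\|\cdot)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

\begin{proof}
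Put $r_j=q_j/p_j$. For $\lambda>0$, consider the bundle
\[
\bbz=\demand_i\big(\lambda\bbp\vee\bbq,\ \max\{\lambda,1\}\,e\big).
\]
We compare it by \eqref{eq:mono} with $\bbx=\demand_i(\lambda\bbp,\lambda e)$ and with $\bby=\demand_i(\bbq,e)$. If $r_j<\lambda$, good $j$ has price $\lambda p_j$, so $z_j\ge x_j$. If $r_j\ge\lambda$, it has price $q_j$, so $z_j\ge y_j$. As $\bbz$ is affordable,
\begin{equation}\label{eq:g}
g(\lambda):=\max\{\lambda,1\}\,e-\sum_{j:\,r_j<\lambda}\lambda p_jx_j-\sum_{j:\,r_j\ge\lambda}q_jy_j\;\ge\;0 .
\end{equation}
Substituting $e=\bbq^\top\bby$ when $\lambda<1$, and $e=\bbp^\top\bbx$ when $\lambda>1$, we get
\begin{equation}\label{eq:g2}
g(\lambda)=\sum_{j:\,r_j<\lambda}(q_jy_j-\lambda p_jx_j)\quad(\lambda<1),
\qquad
g(\lambda)=\sum_{j:\,r_j\ge\lambda}(\lambda p_jx_j-q_jy_j)\quad(\lambda>1).
\end{equation}
Good $j$ contributes exactly when $\lambda$ lies between $1$ and $r_j$. Hence, with the usual sign convention when $r_j<1$,
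\[
\int_0^\infty\frac{g(\lambda)}{\lambda^2}\,d\lambda
=\sum_j\int_1^{r_j}\frac{\lambda p_jx_j-q_jy_j}{\lambda^2}\,d\lambda
=\sum_j\big(p_jx_j\log r_j+p_jy_j-q_jy_j\big)=\Delta .
\]
This already shows that $\Delta\ge0$.

For the remainder, keep only the part of the integral between $1$ and $r_k$. The other ratios cut this range into at most $m$ open intervals, whose lengths $L_s$ add up to $|r_k-1|$. On each of them $g$ is nonnegative and affine, and by \eqref{eq:g2} its slope has absolute value at least $p_kx_k$. The area under $g$ on the $s$-th interval is thus at least $p_kx_kL_s^2/2$, the area of a triangle. Since $\lambda\le\max\{1,r_k\}$ on this range and $\sum_s L_s^2\ge(r_k-1)^2/m$,
\[
\Delta\ge\frac{p_kx_k}{2m}\cdot\frac{(r_k-1)^2}{\max\{1,r_k\}^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alloc}}

By \eqref{eq:gamma} and \eqref{eq:sum}, $\Gamma(\bbx^t)\to0$. So Theorem~\ref{thm:alloc} follows from the next lemma, which does not refer to the dynamics.

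\begin{lemma}\label{lem:limit}
If $(\bbx^t)$ is a sequence of full allocations with $\Gamma(\bbx^t)\to0$, then $\bbx^t\to\bbx^*$.
\end{lemma}

\begin{proof}
Write $\bbq_i^t=\bbq_i(\bbx_i^t)$. By \eqref{eq:gamma} each $\Delta_i$ tends to zero, so Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:qconv}
q_{ij}^t\to p_j^*\qquad\text{whenever }x^*_{ij}>0 .
\end{equation}
Hence $\theta_i^t:=e_i/\big((\bbq_i^t)^\top\bbx_i^*\big)\to1$. At prices $\bbq_i^t$ the buyer can afford $\theta_i^t\bbx_i^*$ and chooses $\bbx_i^t$, so $u_i(\bbx_i^t)\ge u_i(\theta_i^t\bbx_i^*)$.

Let $\bby$ be any limit point of the bounded sequence $(\bbx^t)$. By continuity, $u_i(\bby_i)\ge u_i(\bbx_i^*)$ for every $i$. Since $\bbx_i^*$ is the unique best bundle of cost at most $e_i$, and costs exactly $e_i$, it follows that $(\bbp^*)^\top\bby_i\ge e_i$, with equality only if $\bby_i=\bbx_i^*$. But $\sum_i(\bbp^*)^\top\bby_i=\sum_j p_j^*=\sum_i e_i$. So equality holds for every buyer, and $\bby=\bbx^*$.
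\end{proof}

This completes the proof of both theorems.

\begin{remark}[Discontinuous utilities]\label{rem:continuity}
\citet{CCT25} take the existence of demands and of an equilibrium for granted, and do not list continuity among their assumptions. For completeness, here is a replacement for the last paragraph of the proof above when $u_i$ may be discontinuous on the boundary.

Pass to a subsequence with $\bbx^t\to\bby$, fix a buyer, and drop her index. For $\lambda>1$ and large $t$, \eqref{eq:qconv} gives $q_j^t<\lambda p_j^*$ on $\supp\bbx^*$. Then $\bbx^*$ remains affordable, and hence optimal, at prices $\lambda\bbp^*\vee\bbq^t$ with budget $\lambda e$. If some good had $q^t_j\ge\lambda p_j^*$, then \eqref{eq:mono} would give $0<x_j^t\le x_j^*=0$. So $\limsup_t q_j^t\le p_j^*$ for all $j$. Since $(\bbq^t)^\top\bbx^t=e$, we get $(\bbp^*)^\top\bby\ge e$, and summing over the buyers forces equality. Therefore $q_j^t\to p_j^*$ on all of $J=\supp\bbx^*\cup\supp\bby$.

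For large $t$, raise the prices $q_j^t$ outside $J$ to $2p_j^*$, and let $\bbz^t$ be the new demand. By \eqref{eq:mono}, $z_j^t\ge x_j^t$ on $J$, while $z_j^t\le\demandnb_j(2\bbp^*,2e)=0$ outside $J$. Also $\sum_{j\in J}q_j^t(z_j^t-x_j^t)=\sum_{j\notin J}q_j^tx_j^t\to0$, so $\bbz^t\to\bby$. As before, $u(\bbz^t)\ge u(\theta^t\bbx^*)$. A concave function is continuous on each set of bundles with a fixed support. Thus $u(\theta^t\bbx^*)\to u(\bbx^*)$, and, since all the midpoints below have support $J$,
\[
u\big(\tfrac12(\bby+\bbx^*)\big)=\lim_t u\big(\tfrac12(\bbz^t+\bbx^*)\big)\ge u(\bbx^*).
\]
The bundle $\frac12(\bby+\bbx^*)$ is affordable at $\bbp^*$, so it equals $\bbx^*$, and $\bby=\bbx^*$.
\end{remark}

\section{Setting of Exchange markets}\label{sec:exchange}

In an exchange market, the goods are partitioned into nonempty sets $\calG_1,\dots,\calG_n$, and agent $i$ owns those in $\calG_i$. A pair $(\bbx^*,\bbp^*)$ is an \emph{exchange equilibrium} if it is a Fisher equilibrium for the budgets $e_i^*=\sum_{j\in\calG_i}p_j^*$.

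\subsection{Lazy Proportional Response Dynamics}

Agent $i$ holds money $B_i^t$ and spends $e_i^t=\alpha_iB_i^t$ in round $t$, where $0<\alpha_i<1$ is fixed. She keeps the rest and collects the bids on her own goods. The initial bids are positive, with $\sum_j b^0_{ij}=e_i^0$. With $\bbp^t$ and $\bbx^t$ as in \eqref{eq:pr}, the update is
\begin{equation}\label{eq:lazy}
e_i^{t+1}=(1-\alpha_i)e_i^t+\alpha_i\sum_{j\in\calG_i}p_j^t,\qquad
b_{ij}^{t+1}=e_i^{t+1}\,\frac{x^t_{ij}\nabla_j u_i(\bbx_i^t)}{\sum_{j'}x^t_{ij'}\nabla_{j'}u_i(\bbx_i^t)}.
\end{equation}
All bids stay positive, and the total money $\sum_i B_i^t$ is constant.

\subsection{Convergence Result}

The remaining theorem of \citet{CCT25} needs just one more inequality, the concavity of the logarithm.

\begin{theorem}\label{thm:exchange}
Suppose that Assumptions~\ref{as:utility} and~\ref{as:gs} hold and that $(\bbx^*,\bbp^*)$ is an exchange equilibrium. Then, from any positive initial bids, the allocations of the lazy dynamics \eqref{eq:lazy} converge to $\bbx^*$.
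\end{theorem}

\begin{proof}
Define $\bbb^*$, $\bbq_i(\cdot)$ and $\Gamma$ for the Fisher market with budgets $e_i^*$. Put $w_i=e_i^*(1-\alpha_i)/\alpha_i$ and
\[
\Phi_t=\sum_{ij}b^*_{ij}\log\frac{b^*_{ij}}{b^t_{ij}}+\sum_i w_i\log\frac{e_i^*}{e_i^t}.
\]
Every $b_{ij}^t$ and $e_i^t$ is at most the total money, so $\Phi_t$ is bounded below. By \eqref{eq:lazy}, $b^{t+1}_{ij}/b^t_{ij}=(e_i^{t+1}/e_i^*)\,q_{ij}(\bbx_i^t)/p_j^t$. Using $e_i^*+w_i=e_i^*/\alpha_i$, we obtain
\[
\Phi_t-\Phi_{t+1}=\Gamma(\bbx^t)+\sum_i\frac{e_i^*}{\alpha_i}\bigg[\log\frac{e_i^{t+1}}{e_i^*}-(1-\alpha_i)\log\frac{e_i^t}{e_i^*}-\sum_{j\in\calG_i}\frac{\alpha_ip_j^*}{e_i^*}\log\frac{p_j^t}{p_j^*}\bigg].
\]
Each bracket is nonnegative, because the logarithm is concave and
\[
\frac{e_i^{t+1}}{e_i^*}=(1-\alpha_i)\frac{e_i^t}{e_i^*}+\sum_{j\in\calG_i}\frac{\alpha_ip_j^*}{e_i^*}\cdot\frac{p_j^t}{p_j^*}
\]
is a convex combination. So the nonnegative numbers $\Gamma(\bbx^t)$ have a finite sum, and Lemma~\ref{lem:limit} gives $\bbx^t\to\bbx^*$.
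\end{proof}

\section{Conclusion}

For strictly concave, strictly increasing utilities with gross substitutes and normal goods, the convergence of PR comes down to the budget inequality \eqref{eq:g}. Its integral makes the KL potential decrease, and its slopes identify the limit of the allocations. The argument gives no rate for the allocations, because the last step of Lemma~\ref{lem:limit} uses compactness. It also leaves open whether PR converges under gross substitutes when some goods are not normal.

\end{document}
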